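# An Instance-Optimal Active Learning Algorithm for $k$-Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Passive $k$-nearest neighbor classification has a guarantee for every distribution on a metric space: it is correct outside an effective decision boundary. We ask how many labels an active learner needs for the same guarantee, one distribution at a time. We give a single algorithm, which predicts by weighted nearest neighbor votes and varies $k$ over the space, whose label complexity is within logarithmic factors of that of *every* learner with this guarantee. The competing learner may be tailored to the distribution, query arbitrary points sequentially, and predict by any rule. We assume no smoothness, margin, density or VC condition. The comparison requires conditional probabilities bounded away from $0$ and $1$, and we show that neither this requirement nor a logarithmic overhead can be removed in general. The result extends to any inductive bias expressed through bounds on averages over balls. For doubling measures, it identifies the optimal label complexity with an explicit covering number.

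## 1 Introduction

An active learner chooses which instances are labeled, hoping to need fewer labels than random sampling would. For passive nearest neighbor methods, the value of a label is understood distribution by distribution. Chaudhuri and Dasgupta (2014) attach to each distribution an *effective boundary* outside of which $k$-NN is correct, and propose this as a starting point for the study of selective sampling.

Rittler and Chaudhuri (2023) carry this analysis into the active setting. Their two-stage algorithm finds the region where the $k$-NN vote is close, samples around it, and obtains a smaller effective boundary. Their bound requires smooth conditional probabilities, a regular marginal, and balls of finite VC dimension. They leave open whether the scheme is optimal, how much other strategies could gain, and how to vary $k$ over the space.

The obstacle to answering these questions is that the best strategy depends on the unknown distribution. A point can be settled by a precise vote in a large ball or by a rough vote in a small one. Each label also serves many points at once, so the cheapest choice for one point depends on the choices made for the others. A learner tailored to the distribution can coordinate all of these choices in advance.

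We show that this advantage is worth only logarithmic factors. The result is easiest to state for $N$ points in an arbitrary metric. Consider all learners that, whatever the label distribution, label everything outside the effective boundary correctly with probability $9/10$. **One such learner uses at most $O(\log^3(N/\Delta))$ times as many labels as the best of them, simultaneously on all distributions whose conditional probabilities are bounded away from $0$ and $1$** (Corollary 1). Here $\Delta$ is the margin in the definition of the boundary. Theorem 2 is the general statement, for separable metric spaces, other inductive biases, and learners that may abstain.

Our algorithm also maintains a hard region, but it chooses the sampling density differently. If no vote settles a point, then a single perturbation of the distribution, valid at all radii at once, can force either label on that point. We construct a random density for which these perturbations are small on average at *every* location. No learner with substantially fewer labels can then detect many of them, wherever it queries.

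We go on to give a formula for the optimal label complexity under doubling measures, and a consistent version of the algorithm whose only input is a budget. We close with the limits of the comparison.

## 2 Related Work

Most of non-parametric active learning is minimax theory. Castro and Nowak (2008), Minsker (2012) and Locatelli et al. (2017) determine worst-case rates under smoothness and margin conditions, and Kpotufe et al. (2022) show that the gains depend on the exact margin condition. Among nearest neighbor methods, Dasgupta (2012) studies consistency, Kontorovich et al. (2018) give compression-based bounds, and Njike and Siebert (2021) give rates under a smoothness condition adapted to the marginal.

Closest in aim is the work of Dasgupta and Freund (2023). They bound the label complexity of a neighborhood-based algorithm on an arbitrary finite data set. Theirs is an upper bound for a particular algorithm, whereas ours is a comparison with all learners on the same instance. Like them, we use Poisson sampling. From Balsubramani et al. (2019) we borrow the idea of predicting with the smallest ball whose vote is significant.

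Instance optimality, in the sense of Fagin et al. (2003), has been studied extensively for bandits. Chen et al. (2017) treat problems with a unique answer, at an overhead logarithmic in the number of answers; for labelings of $N$ points this can be linear in $N$. Degenne and Koolen (2019) allow several correct answers, in the limit of vanishing error probability. Mason et al. (2022) match instance-wise lower bounds for level sets of linear functions. To our knowledge, no comparable guarantee was known for nearest neighbor classification.

Several of our tools are standard. The change of measure follows Kaufmann et al. (2016). Playing a no-regret algorithm against confusing alternatives appears in Degenne et al. (2019), and Lemma 2 is analogous to the equivalence theorem of Kiefer and Wolfowitz (1960). Learners that abstain rather than err go back to Rivest and Sloan (1988). The new ingredient is a perturbation that handles all radii at only logarithmic cost (Lemmas 1 and 4).

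## 3 Preliminaries

### 3.1 Setting

Let $(\mathcal X,\rho)$ be a separable metric space, and $\mu$ a Borel probability measure with full support. Labels lie in $\{-1,+1\}$, and $f(x):=\mathbb E[Y\mid X=x]$ is an arbitrary measurable function into $[-1,1]$. The Bayes classifier $g^*(x)$ is $+1$ if $f(x)\ge0$ and $-1$ otherwise.

Unlabeled data are free, and we treat $\mu$ as known. Each query at $z$ returns an independent label with mean $f(z)$. Our algorithm draws its queries from bounded densities with respect to $\mu$, so rejection sampling suffices. Its competitors may query any points, one at a time, and stop when they like.

A *ball around $x$* is a closed ball $B=B(x,r)$ of positive mass, regarded together with its center and radius. We write $f(B):=\mu(B)^{-1}\int_Bf\,d\mu$. We also write $B_x(z):=B(x,\rho(x,z))$, which may have mass zero.

### 3.2 Guarantees for $k$-NN in the Passive Setting

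The probability radius of $x$ is $r(x;p):=\inf\{r:\mu(B(x,r))\ge p\}$.

**Definition 1** (Chaudhuri and Dasgupta, 2014). For $p\in(0,1)$, $\Delta\in(0,\frac12]$ and $\sigma\in\{-,+\}$, let
$$\mathcal X^\sigma_{p,\Delta}:=\{x:\ \sigma f(x)>0,\ \ \sigma f(B(x,r))\ge\Delta\text{ for all balls with }r\le r(x;p)\}.$$
The *effective boundary* is $\partial_{p,\Delta}:=\mathcal X\setminus(\mathcal X^+_{p,\Delta}\cup\mathcal X^-_{p,\Delta})$.

They show that $k$-NN trained on $n$ random examples is correct with high probability at each point outside $\partial_{p,\Delta}$, for $p\approx k/n$ and $\Delta\approx k^{-1/2}$. This holds for every $f$.

### 3.3 Envelopes and Sound Learners

The passive guarantee says that if the averages around $x$ lean far enough toward one label, the learner must not predict the other. We allow any requirement of this form.

**Definition 2.** An *envelope* is a pair of measurable functions $\varphi_+,\varphi_-:\mathcal X\times[0,\infty)\to[-1,\frac12]$. We write $\varphi_\sigma(B)$ for $\varphi_\sigma(x,r)$. A point $x$ has *type $\sigma$* under $f$ if
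$$\sigma f(B)\ge\varphi_\sigma(B)\quad\text{for every ball }B\text{ around }x.$$
The *gap* of a ball is the amount by which it contradicts one of the types:
$$\Gamma(B):=\max\{0,\ \varphi_+(B)-f(B),\ \varphi_-(B)+f(B)\}.$$

**Definition 3.** A learner returns a label or an abstention at each point. It is *sound* if, for every $f$ and every $x$ of type $\sigma$ under $f$, it predicts $-\sigma$ at $x$ with probability at most $1/10$. Its *abstention rate* on $f$ is the expected mass of the set on which it abstains.

The envelope is the learner's inductive bias. Three examples will recur.

- The *$(p,\Delta)$-envelope* is $\varphi_\pm=\Delta$ for $r\le r(x;p)$, and $-1$ otherwise. It expresses the passive guarantee.
- The envelope $\varphi_\pm=-\min(1,Lr^\alpha)$ expresses a one-sided, averaged Hölder condition.
- Taking $\varphi_\pm=0$ up to a fixed radius, and $-1$ beyond it, expresses the belief that local majorities are right.

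## 4 Active Algorithm

The inputs are an envelope, integers $m,R\ge1$, a confidence $\delta\in(0,1)$, a smallest ball mass $a\in(0,1]$, and a noise parameter $\kappa\in(0,1]$. Set
$$J:=\lceil\log_2(4m/a)\rceil,\qquad T:=\{2,4,\dots,2^J\},\qquad \theta:=\kappa/4,\qquad \ell:=\theta^{-2}\ln(2JR/\delta).$$
A *design* is a measurable function $\lambda\ge0$, and its *mass* is $\int\lambda\,d\mu$. Each round labels a Poisson sample $\{X_i\}$ with intensity $\ell\lambda\,d\mu$, for a positive design $\lambda$ of mass $m$.

### 4.1 A Weighted Nearest Neighbor Vote

For $\tau>0$ and a set $B$, let $B^\tau:=B\cap\{\lambda>\tau\}$ be its well-sampled part. Define
$$I_\tau(B):=\tau^2\int_{B^\tau}\frac{d\mu}{\lambda},\qquad 
V_\tau(B):=\sum_{X_i\in B^\tau}\frac{Y_i}{\ell\lambda(X_i)},\qquad 
w_\tau(B):=\mu(B\setminus B^\tau)+\frac{\theta\,(I_\tau(B)+1)}{\tau}.$$
As $r$ grows, $V_\tau(B(x,r))$ runs through the weighted votes of the $k$ nearest well-sampled neighbors of $x$, for $k=1,2,\dots$. It estimates $\int_Bf\,d\mu$, and $w_\tau(B)$ is its error allowance.

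A vote with $\tau\in T$, on a ball $B$ around $x$, *refutes type $\sigma$* if
$$\sigma V_\tau(B)+w_\tau(B)<\varphi_\sigma(B)\,\mu(B).$$
A round is *accurate at $x$* if
$$\Big|V_\tau(B)-\int_{B^\tau}f\,d\mu\Big|\le\frac{\theta\,(I_\tau(B)+1)}{\tau}\qquad\text{for all }\tau\in T\text{ and all balls }B\text{ around }x.\tag{1}$$
In that case $|V_\tau(B)-\int_Bf\,d\mu|\le w_\tau(B)$, so every refutation at $x$ is valid.

### 4.2 Why Does a Point Remain Hard?

**Definition 4.** A measurable $H:\mathcal X\to[0,1]$ is a *witness* for $x$ if, for both signs $\sigma$ and all balls $B$ around $x$ with $\mu(B)\ge a$,
$$\int_B\big[\sigma f+H\max(1-\sigma f,\kappa)\big]\,d\mu\ \ge\ \varphi_\sigma(B)\,\mu(B).\tag{2}$$
It is a *full witness* if this holds for all balls around $x$.

When $|f|\le1-\kappa$, a full witness says that $x$ has type $\sigma$ under $(1-H)f+\sigma H$, for either sign. A sound learner cannot label $x$ without detecting a perturbation of shape $H$.

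Let $\tau(B)$ be the least $\tau\in T$ with $I_\tau(B)\ge1$, or $2^J$ if there is none. Put
$$H_x^\lambda(z):=\min\Big\{1,\ \frac{\tau(B_x(z))}{\lambda(z)}\Big\}.$$

**Lemma 1.** *If a round with design $\lambda$ is accurate at $x$ and refutes neither type there, then $H^\lambda_x$ is a witness for $x$.*

This witness does not depend on $f$, so it can be computed before any labels are requested.

### 4.3 Specification of the Sampling Density

Let $U$ be a hard region with $\mu(U)>0$. We move mass toward the locations where the witnesses of points in $U$ are large. Start from $\lambda_0\equiv m$, and for $t=0,\dots,m-1$ set
$$G_t(z):=\frac1{\mu(U)}\int_UH_x^{\lambda_t}(z)^2\,d\mu(x),\qquad 
\lambda_{t+1}:=\frac{\lambda_t\,(1+G_t)}{1+m^{-1}\int\lambda_tG_t\,d\mu}.\tag{3}$$
Each $\lambda_t$ is positive and bounded, and has mass $m$.

**Lemma 2.** *For every $z\in\mathcal X$,*
$$\frac1m\sum_{t=0}^{m-1}G_t(z)\le\frac{10J}{m}.$$

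The bound holds at every location and involves no notion of dimension.

### 4.4 Algorithm

> **Algorithm 1.** Set $U_0=\mathcal X$. For $j=1,\dots,R$:
>
> 1. Compute (3) for $U=U_{j-1}$, and draw $\lambda$ uniformly from $\lambda_0,\dots,\lambda_{m-1}$. If $\mu(U_{j-1})=0$, take $\lambda\equiv m$.
> 2. Label a fresh Poisson sample with intensity $\ell\lambda\,d\mu$.
> 3. For $x\in U_{j-1}$, set $\hat g(x)=+1$ if some vote around $x$ refutes type $-$. Otherwise, set $\hat g(x)=-1$ if some vote refutes type $+$.
> 4. Let $U_j$ be the set of points that have no prediction yet.
>
> Return $\hat g$, abstaining on $U_R$.

## 5 Guarantees

All proofs are in the Appendix.

### 5.1 Finite Sample Guarantee

We first compare the algorithm with the best design chosen with knowledge of $f$. For a design $\lambda^*$, let
$$\operatorname{se}_{\lambda^*}(B):=\frac1{\mu(B)}\Big(\int_B\frac{d\mu}{\lambda^*}\Big)^{1/2}$$
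be the standard error of a weighted vote in $B$. The passive design $\lambda^*\equiv n$ gives $k^{-1/2}$, where $k=n\mu(B)$. The effective boundary of the design is
$$\partial(\lambda^*):=\{x:\ \Gamma(B)\le\operatorname{se}_{\lambda^*}(B)\text{ for every ball }B\text{ around }x\text{ with }\mu(B)\ge a\}.$$

**Theorem 1.** *Algorithm 1 uses a Poisson number of labels with mean $R\ell m$. The following hold for every $f$.*

*(a) At each point of type $\sigma$, it predicts $-\sigma$ with probability at most $\delta$.*

*(b) For every design $\lambda^*$ of mass $n\le m/(160J)$,*
$$\mathbb E\,\mu(U_R)\le\tfrac43\big(\mu(\partial(\lambda^*))+\delta\big)+\Big(\frac{40Jn}{m}\Big)^R.$$

### 5.2 Instance Optimality

An arbitrary learner might exploit a set of tiny mass that is very close to many points. We measure this possibility by the *crowding* of the space,
$$\chi(a):=\sup_z\ \mu\{x:\mu(B_x(z))<a\}.$$
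It always tends to $0$ with $a$. It is at most $5^da$ for any measure on a $d$-dimensional normed space. For the uniform measure on $N$ points, $\chi(1/N)=0$ in any metric (Lemma 7).

**Theorem 2.** *Fix any envelope and any $f$ with $|f|\le1-\kappa$. Suppose that on $f$, some sound learner makes at most $n$ queries in expectation, where $n\ge1$, and has abstention rate at most $\varepsilon$. Run Algorithm 1 with*
$$\chi(a)\le\frac{\kappa\delta}{3200\,n},\qquad m\ge\frac{64000\,Jn}{\kappa}.$$
*Then*
$$\mathbb E\,\mu(U_R)\le2\varepsilon+2\delta+\Big(\frac{16000\,Jn}{\kappa m}\Big)^R.$$
*For the $(p,\Delta)$-envelope, the competitor need only meet Definition 3 at points of $\mathcal X^\sigma_{p,\Delta}$.*

Thus $R=\lceil\log_4(1/\delta)\rceil$ rounds and
$$O\big(\kappa^{-3}\,n\,J\log(2/\delta)\log(J/\delta)\big)$$
labels give abstention rate $2\varepsilon+3\delta$. In $\mathbb R^d$, one can take $J=O(d+\log(n/(\kappa\delta)))$.

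In particular, suppose any learner delivers the passive pointwise guarantee for $(p,\Delta)$ and spends $n$ labels on $f$. Then $\varepsilon=0$, and the number of labels above gives
$$\mathbb E\,\Pr_{X\sim\mu}\big(\hat g(X)\ne g^*(X)\big)\le\mu(\partial_{p,\Delta})+4\delta,$$
where abstentions count as errors.

On a finite data set, the slack in the abstention rate disappears and $n$ need not be known.

**Corollary 1.** *Let $\mu$ be uniform on $N\ge2$ points in any metric, and fix $p,\Delta,\kappa$. Call a learner correct if it never abstains and, for every $f$, with probability at least $9/10$ agrees with $g^*$ on all of $\mathcal X\setminus\partial_{p,\Delta}$. Let $\mathrm{OPT}(f)$ be the infimum, over correct learners, of the expected number of queries on $f$. There is one correct learner whose expected number of queries is*
$$O\big(\kappa^{-3}\log^3(N/\Delta)\big)\cdot\big(\mathrm{OPT}(f)+1\big)$$
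*for every $f$ with $|f|\le1-\kappa$. The implied constant is absolute.*

### 5.3 The Optimal Label Complexity

A vote of $k$ neighbors can detect a gap of about $k^{-1/2}$. This suggests measuring the smallest training set that gives most points such a vote.

**Definition 5.** The *voting number* $v(\varepsilon)$ is the infimum of $Q(\mathcal X)$ over finite measures $Q$ such that, outside a set of $\mu$-mass at most $\varepsilon$, every point is the center of a ball with $Q(B)\,\Gamma(B)^2\ge1$.

Call $\mu$ *$D$-doubling* if $\mu(B(x,2r))\le D\mu(B(x,r))$ for all $x$ and $r$.

**Theorem 3.** *There is an absolute constant $C$ for which the following hold.*

*(a) In any space, if $|f|\le1-\kappa$ and a sound learner has abstention rate at most $\varepsilon$ with at most $n$ expected queries, where $n\ge1$, then $v(3\varepsilon/2)\le C\kappa^{-3}n\ln(2n/\kappa)$.*

*(b) If $\mu$ is $D$-doubling, $a=\delta/m$ and $m\ge CD^2J^2(v(\varepsilon)+1)$, then $\mathbb E\,\mu(U_R)\le2\varepsilon+2\delta+4^{-R}$.*

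*(c) Let $\mu$ be $D$-doubling, and let $f$ be $\alpha$-Hölder with constant $L$, where $0<\alpha\le1$. Consider a learner that predicts $-\sigma$ at $x$ with probability at most $1/10$ under every $\alpha$-Hölder $f'$ with constant $2L$ and $\sigma f'(x)\ge0$. Suppose that on $f$ it has abstention rate at most $\varepsilon$ with at most $n$ expected queries, where $n\ge1$. Then the conclusion of (b) holds for $\varphi_\pm=-\min(1,Lr^\alpha)$, $a=\delta/m$ and $m\ge C_{D,\alpha}J^2n$.*

Parts (a) and (b) identify the optimal label complexity with the voting number, up to logarithms, factors depending on $D$ and $\kappa$, and constants in $\varepsilon$. Part (c) covers competitors that may rely on global smoothness, and it needs no condition on the noise.

For example, let $\mu$ be uniform on $[0,1]$ and $f(x)=b\operatorname{sign}(x-x_0)$, with $b\in(0,1]$ and $x_0\in[\frac14,\frac34]$. Use the local-majority envelope with radius $\frac14$. Placing mass $b^{-2}$ on a fixed grid and at the points $x_0\pm2^{-i}$ shows that $v(\varepsilon)=O(b^{-2}\log(1/\varepsilon))$. The theory therefore includes exponential savings when the inductive bias permits them.

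### 5.4 Consistency

The choice of $p$ and $\Delta$ can also be left to the data. Given an integer $K\ge1$, set $m=2^K$, $a=\delta=2^{-K}$, $R=K$ and $\kappa=1$. For all $p,\Delta\in\{2^{-1},\dots,2^{-K}\}$ and both signs $\sigma$, run Algorithm 1 with
$$\varphi_\sigma=\Delta,\quad\varphi_{-\sigma}=0\quad\text{for }r\le r(x;p),\qquad\qquad\varphi_\pm=-1\quad\text{otherwise}.$$
Call a vote from any round of any run *significant for $\sigma$* if $\sigma V_\tau(B)>w_\tau(B)$. Set $\bar g(x)=\sigma$ if some vote around $x$ is significant for $\sigma$, and no vote of equal or smaller radius is significant for $-\sigma$. At most one sign qualifies. If neither does, predict $+1$.

Let $\partial_{p,\Delta}(\lambda^*)$ be the set of $x$ having no ball with $r\le r(x;p)$, $\mu(B)\ge a$ and $\operatorname{se}_{\lambda^*}(B)<\max(|f(B)|,\Delta/2)$.

**Theorem 4.** *The classifier $\bar g$ uses $O(K^42^K)$ labels in expectation. For every $f$, every $p,\Delta$ in the grid, and every design $\lambda^*$ of mass at most $2^K/(320(K+1))$,*
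$$\mathbb E\,\mu\{x\notin\partial_{p,\Delta}:\bar g(x)\ne g^*(x)\}\le3\mu(\partial_{p,\Delta}(\lambda^*))+(2K^2+4)2^{-K}.$$
*If the Lebesgue differentiation theorem holds in $(\mathcal X,\rho,\mu)$, then for every $f$ the expected risk of $\bar g$ tends to the Bayes risk as $K\to\infty$.*

The constant design already recovers the passive bound for the best $k$, up to logarithms and rounding to the grid.

### 5.5 Speedup under Margin

As an illustration, we specialize to the smoothness and margin conditions used by Rittler and Chaudhuri (2023). Here $B^o$ denotes an open ball.

**Corollary 2.** *Suppose $|f(x)-f(z)|\le L\mu(B^o(x,\rho(x,z)))^\alpha$ for all $x,z$, and $\mu\{|f|\le t\}\le Ct^\beta$ for all $t>0$, where $\alpha,\beta>0$ and $\alpha\beta<1+2\alpha$. With inputs depending on these constants, and $n$ labels in expectation, Algorithm 1 achieves*
$$\mathbb E\,\Pr_{X\sim\mu}\big(\hat g(X)\ne g^*(X)\big)=\tilde O\big(n^{-\alpha\beta/(1+2\alpha-\alpha\beta)}\big).$$

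The passive exponent is $\alpha\beta/(1+2\alpha)$. The improved denominator is familiar from Euclidean minimax theory (Minsker, 2012; Locatelli et al., 2017; Njike and Siebert, 2021). Here it follows, in any metric space, by substituting one design into Theorem 1.

### 5.6 Discussion of Optimality

Theorem 2 has a logarithmic overhead and a condition on the noise. For general envelopes, neither can be removed.

**Proposition 1.** *(a) For arbitrarily large $N$, there are an $N$-point space, an envelope and a family of functions with $|f|\le\frac12$ such that each function admits a sound learner with $O(1)$ queries and abstention rate at most $1/50$. Yet any sound learner with abstention rate at most $1/2$ on the whole family needs $\Omega(\log N)$ expected queries on one of them.*

*(b) For every $\Delta\le\frac14$, there is such a family of $\{-1,+1\}$-valued functions for which the two query counts are $O(1/\Delta)$ and $\Omega(1/\Delta^2)$.*

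On the family in (a), Theorem 2 with constant $\delta$ and $R$ uses $O(\log N\log\log N)$ labels. Its dependence on the size of the space is thus tight up to a factor $\log\log N$.

Our comparison is with learners that give pointwise guarantees. We make no instance-wise claim against learners that control only their average risk. We have also not tried to economize on unlabeled data.

## 6 Conclusion

Under non-degenerate noise, weighted nearest neighbor votes and logarithmically many rounds come within logarithmic factors of every sound active learner, on each distribution separately. Prior knowledge of the distribution, arbitrary query points, full sequential interaction and other prediction rules cannot together save more. The exact logarithmic overhead, and the right benchmark for noiseless labels, remain open.

## Appendix A: Additional Notation for Proofs

Sets defined by a quantifier over the radius are projections of measurable sets along the real line, or complements of such projections. They are measurable once measures are completed, which we assume throughout. A competitor's output is assumed jointly measurable in the test point and its randomness.

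For any finite measure $\nu$, point $x$ and $s\ge0$,
$$\nu\{z:\nu(B_x(z))\le s\}\le s.\tag{4}$$
Indeed, this set lies in an increasing union of balls, each of $\nu$-measure at most $s$.

Let $Z_x(a):=\{z:\mu(B_x(z))<a\}$. It contains every ball around $x$ of mass less than $a$. By Fubini's theorem, every finite measure $Q$ satisfies
$$\int Q(Z_x(a))\,d\mu(x)\le Q(\mathcal X)\,\chi(a).\tag{5}$$

The *query measure* of a learner on $f$ assigns to each set the expected number of queries made in it. If the learner has abstention rate at most $\varepsilon$, Markov's inequality gives
$$\mu\{x:\text{it abstains at }x\text{ with probability at least }\tfrac23\}\le\tfrac32\varepsilon.\tag{6}$$

We use three standard facts about KL divergence.

- Between labels with means $u$ and $u'$, it is at most $(u-u')^2/(1-u'^2)$.
- Between a learner's transcripts under $f$ and $f'$, it is the integral of the one-label divergence against the query measure on $f$. This is the chain rule, and it allows a stopping time.
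- Total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

## Appendix B: Theorem Proofs

### B.1 Accuracy of the Votes

We first show that accuracy holds at all radii simultaneously.

**Lemma 3.** *For each $x$, conditionally on the past and the design, a round fails to be accurate at $x$ with probability at most $\delta/R$.*

*Proof.* Fix $\tau\in T$ and a sign $\sigma$, and let $S(r):=\sigma\ell\tau V_\tau(B(x,r))$. This is a Poisson sum of terms $\sigma Y_i\tau/\lambda(X_i)\in[-1,1]$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the exponential formula for Poisson processes gives
$$\Psi(r):=\ln\mathbb Ee^{\theta S(r)}\le\theta\,\mathbb ES(r)+\ell\theta^2I_\tau(B(x,r)).$$
The process $S$ is right-continuous with independent increments, so $e^{\theta S(r)-\Psi(r)}$ is a martingale of mean one. By the maximal inequality, with probability at least $1-e^{-\ell\theta^2}$,
$$S(r)-\mathbb ES(r)\le\ell\theta\,\big(I_\tau(B(x,r))+1\big)\quad\text{for all }r.$$
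Divide by $\ell\tau$, and note that $\mathbb EV_\tau(B)=\int_{B^\tau}f\,d\mu$. A union bound over the $2J$ pairs $(\tau,\sigma)$ proves (1). ∎

### B.2 Witnesses and the Sampling Density

*Proof of Lemma 1.* Fix a sign $\sigma$ and a ball $B$ around $x$ with $\mu(B)\ge a$. Write $\tau=\tau(B)$.

For $z\in B$ we have $B_x(z)\subseteq B$, and so $\tau(B_x(z))\ge\tau$. Hence $H_x^\lambda\ge\min(1,\tau/\lambda)$ on $B$. The integrand in (2) is therefore at least $1$ on $B\setminus B^\tau$, and at least $\sigma f+\kappa\tau/\lambda$ on $B^\tau$.

Suppose first that $I_\tau(B)\ge1$. Type $\sigma$ was not refuted, so (1) gives
$$\varphi_\sigma(B)\mu(B)\le\sigma V_\tau(B)+w_\tau(B)\le\int_{B^\tau}\sigma f\,d\mu+\mu(B\setminus B^\tau)+\frac{2\theta(I_\tau(B)+1)}{\tau}.$$
The last term is at most $4\theta I_\tau(B)/\tau=\int_{B^\tau}\kappa\tau/\lambda\,d\mu$. This proves (2).

Otherwise $\tau=2^J$, and Markov's inequality gives $\mu(B^\tau)\le m2^{-J}\le a/4\le\mu(B)/4$. The integrand is at least $-1$ on $B^\tau$. The integral is thus at least $\mu(B)/2\ge\varphi_\sigma(B)\mu(B)$. ∎

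Although the witness serves all radii, its squared norm under the design is only logarithmic.

**Lemma 4.** *For every positive design $\lambda$ and every $x$, we have $\int\lambda\,(H_x^\lambda)^2\,d\mu\le5J$.*

*Proof.* The set $\{\lambda\le1\}$ contributes at most $1$. If $\lambda(z)>1$, put $u:=\min\{\tau(B_x(z)),\lambda(z)\}\in(1,2^J]$. The integrand at $z$ equals $u^2/\lambda(z)$.

Let $t$ be the largest power of two strictly below $u$. Then $u\le2t$, $\lambda(z)>t$, and $z$ belongs to $E_t:=\{z':\tau(B_x(z'))>t\}$. Consequently
$$\int\lambda\,(H_x^\lambda)^2\,d\mu\le1+4\sum_{t\in\{1,2,4,\dots,2^{J-1}\}}I_t(E_t).$$
We have $I_1(\mathcal X)\le1$. For $t\ge2$, every $z\in E_t$ satisfies $I_t(B_x(z))<1$ by the definition of $\tau(\cdot)$. Since $I_t$ is a finite measure, (4) gives $I_t(E_t)\le1$. The total is at most $1+4J\le5J$. ∎

*Proof of Lemma 2.* By Lemma 4 and Fubini's theorem, each denominator in the update (3) lies in $[1,1+5J/m]$.

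Also $\lambda(H_x^\lambda)^2\le\lambda H_x^\lambda\le2^J$. Hence $\lambda_{t+1}\le\lambda_t+2^J$, and $\lambda_m\le m(1+2^J)$ everywhere. Multiplying the updates gives
$$\prod_{t=0}^{m-1}(1+G_t(z))\le\frac{\lambda_m(z)}m\Big(1+\frac{5J}m\Big)^m\le(1+2^J)e^{5J}.$$
Since $1+u\ge2^u$ on $[0,1]$, we obtain $\sum_tG_t(z)\le\log_2(1+2^J)+5J\log_2e\le10J$. ∎

### B.3 Towards a Finite Sample Bound

Both comparison theorems follow from one contraction argument.

**Lemma 5.** *Let $Q$ be a finite measure with $\gamma:=10J\,Q(\mathcal X)/m\le\frac14$. Let $S$ be a measurable set containing every point that has a witness $H$ with $\int H^2dQ\le1$. Then*
$$\mathbb E\,\mu(U_R)\le\tfrac43(\mu(S)+\delta)+\gamma^R.$$

*Proof.* Let $\lambda$ be the design in round $j$. If $x\in U_j\setminus S$ and the round is accurate at $x$, then Lemma 1 shows that $\int(H_x^\lambda)^2dQ>1$. Thus
$$\mathbf 1\{x\in U_j\}\le\mathbf 1\{x\in S\}+\mathbf 1\{\text{round }j\text{ is not accurate at }x\}+\mathbf 1\{x\in U_{j-1}\}\int(H_x^\lambda)^2\,dQ.$$
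Integrate over $x$. When $\lambda=\lambda_t$, the last term becomes $\mu(U_{j-1})\int G_t\,dQ$. By Lemma 2, its average over $t$ is at most $\gamma\mu(U_{j-1})$. This bound is trivial if $\mu(U_{j-1})=0$. Lemma 3 now gives
$$\mathbb E\,\mu(U_j)\le\mu(S)+\delta+\gamma\,\mathbb E\,\mu(U_{j-1}).$$
Iterate from $\mu(U_0)=1$. ∎

*Proof of Theorem 1.* Every design used has mass $m$, which gives the label count. Predicting $-\sigma$ requires refuting type $\sigma$, so (a) follows from Lemma 3.

For (b), take $dQ=4\lambda^*d\mu$. Suppose $x$ has a witness with $\int H^2dQ\le1$. Let $B$ be a ball around $x$ with mass at least $a$ and finite standard error. By (2) and the Cauchy–Schwarz inequality,
$$\Gamma(B)\mu(B)\le2\int_BH\,d\mu\le2\Big(\int\lambda^*H^2d\mu\Big)^{1/2}\Big(\int_B\frac{d\mu}{\lambda^*}\Big)^{1/2}\le\mu(B)\operatorname{se}_{\lambda^*}(B).$$
Hence $x\in\partial(\lambda^*)$. Apply Lemma 5 with $S=\partial(\lambda^*)$. ∎

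### B.4 Comparison with Arbitrary Learners

The next lemma turns a witness into a lower bound.

**Lemma 6.** *Let $|f|\le1-\kappa$, and let $Q$ be the finite query measure of a sound learner on $f$. If $x$ has a full witness with $\int H^2dQ\le\kappa/800$, then on $f$ the learner abstains at $x$ with probability at least $2/3$.*

*Proof.* Fix $\sigma$ and let $f^\sigma:=(1-H)f+\sigma H$. This function takes values in $[-1,1]$. Since $1-\sigma f\ge\kappa$, condition (2) says that $x$ has type $\sigma$ under $f^\sigma$.

Let $\tilde f$ equal $f^\sigma$ on $\{H\le\frac12\}$ and $f$ elsewhere. On $\{H\le\frac12\}$ we have $1-\sigma\tilde f\ge(1-\sigma f)/2$ and $1+\sigma\tilde f\ge\kappa$. Therefore
$$\frac{(f-\tilde f)^2}{1-\tilde f^2}\le\frac{2H^2(1-\sigma f)}{\kappa}\le\frac{4H^2}\kappa.$$
The transcripts under $f$ and $\tilde f$ thus have divergence at most $1/200$, and total variation distance at most $1/20$.

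Let $E$ be the event that the learner predicts $-\sigma$ at $x$. Let $F$ be the event that it makes no query in $\{H>\frac12\}$. Then $\Pr_f(F^c)\le4\int H^2dQ\le1/200$. Moreover, $\Pr_{\tilde f}(E\cap F)=\Pr_{f^\sigma}(E\cap F)\le1/10$ by soundness. Hence
$$\Pr\nolimits_f(E)\le\tfrac1{200}+\tfrac1{20}+\tfrac1{10}<\tfrac16.$$
Sum over the two signs. ∎

*Proof of Theorem 2.* Let $Q$ be the competitor's query measure. Let $S$ consist of the points where it abstains with probability at least $2/3$, together with those where $Q(Z_x(a))>\kappa/1600$. By (5) and (6),
$$\mu(S)\le\tfrac32\varepsilon+1600\,n\chi(a)/\kappa\le\tfrac32\varepsilon+\tfrac12\delta.$$

Suppose some $x\notin S$ has a witness with $\int H^2dQ\le\kappa/1600$. The function $\bar H:=\max(H,\mathbf 1_{Z_x(a)})$ equals $1$ on all balls around $x$ of mass less than $a$, so it is a full witness. It satisfies $\int\bar H^2dQ\le\kappa/800$. Lemma 6 then puts $x$ in $S$, a contradiction.

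Lemma 5 therefore applies to $S$ and the measure $1600\,Q/\kappa$, and gives the bound.

For the last assertion, we check that the alternatives built from $\bar H$ have $\sigma f^\sigma(x)>0$. If $\mu(\{x\})<a$, then $\bar H(x)=1$. Otherwise $\{x\}$ is a ball, and type $\sigma$ gives $\sigma f^\sigma(x)\ge\Delta$. So $x\in\mathcal X^\sigma_{p,\Delta}$ under $f^\sigma$. ∎

*Proof of Corollary 1.* For $i=1,2,\dots$, run Algorithm 1 afresh with the $(p,\Delta)$-envelope and
$$a=1/N,\qquad m=2^i,\qquad\delta_i=4^{-i}/(10N),\qquad R=\lceil\log_4(1/\delta_i)\rceil.$$
Return the first classifier with no abstentions. By Theorem 1(a), the probability that any run mislabels a point outside $\partial_{p,\Delta}$ is at most $N\sum_i\delta_i=1/30$.

Run $i$ has $J_i=i+2+\lceil\log_2N\rceil$, and uses $O(\kappa^{-2}2^i(i+\log N)^2)$ labels in expectation. It satisfies $\mathbb E\mu(U_R)\le3\delta_i$ under either of the following conditions.

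1. $2^i\ge320J_iN/\Delta^2$. Every singleton has gap at least $\Delta$, so the design $\lambda^*\equiv2N/\Delta^2$ has $\partial(\lambda^*)=\emptyset$. Theorem 1 applies.
2. $|f|\le1-\kappa$ and $2^i\ge64000J_i(\mathrm{OPT}(f)+1)/\kappa$. A correct learner is sound with $\varepsilon=0$, and $\chi(a)=0$. Theorem 2 applies.

In either case $\Pr(U_R\ne\emptyset)\le3N\delta_i\le4^{-i}$. Each condition persists once it holds, because $2^i/J_i$ is increasing. The first shows that the procedure halts almost surely on every $f$, so it is correct.

Now let $|f|\le1-\kappa$, and let $i_0$ be the first index at which either condition holds. The first condition gives $i_0=O(\log(N/\Delta))$. The second then gives $2^{i_0}=O(\kappa^{-1}\log(N/\Delta)(\mathrm{OPT}(f)+1))$. A run $i>i_0$ is reached with probability at most $4^{-(i-1)}$. Summing the expected costs proves the claim. ∎

We also record the bounds on crowding. The cone argument is Stone's (1977).

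**Lemma 7.** *We always have $\chi(a)\to0$ as $a\to0$. For the uniform measure on $N$ points, $\chi(1/N)=0$. In a $d$-dimensional normed space, $\chi(a)\le5^da$. If $\mu$ is $D$-doubling, $\chi(a)\le Da$.*

*Proof.* If $z\in Z_x(a)\cap Z_{x'}(a)$, then $\mu(\{x\})<a$ and $\rho(x,x')\le r(x;a)+r(x';a)$. So $\chi(a)^2$ is at most the $\mu\otimes\mu$-measure of the pairs with these two properties. By full support, as $a\downarrow0$ these sets decrease to the null set $\{(x,x):\mu(\{x\})=0\}$.

The claim for $N$ points holds because no ball has mass below $1/N$.

In a normed space, cover the unit sphere by $5^d$ sets of diameter at most $1$, and take the corresponding cones with vertex $z$. If $x,x'$ share a cone and $\|x'-z\|\le\|x-z\|$, the triangle inequality gives $\|x-x'\|\le\|x-z\|$. Thus the part of $\{x:\mu(B_x(z))<a\}$ in each cone is an increasing union of sets of mass less than $a$.

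For a doubling measure, $B_z(x)\subseteq B(x,2\rho(x,z))$. Hence $\mu(B_x(z))<a$ implies $\mu(B_z(x))\le Da$, and (4) applies. ∎

### B.5 The Voting Number

Under a doubling measure, any allocation of queries can be spread into a design.

**Lemma 8.** *Let $\mu$ be $D$-doubling and $Q$ a finite measure. There is a design $\lambda^*$ of mass at most $D^2J\,Q(\mathcal X)$ such that $\lambda^*\ge Q(B)/(2\mu(B))$ on every ball $B$ with $\mu(B)\ge a$.*

*Proof.* Let $p$ range over the at most $J$ powers of two in $[a,1]$, and set
$$\lambda^*(z):=\sum_p\frac1p\,Q\{y:\mu(B_y(z))\le D^2p\}.$$
The mass bound follows from (4) and Fubini's theorem.

Given $B=B(x,r)$, choose $p$ with $\mu(B)\le p<2\mu(B)$. For $y,z\in B$ we have $B_y(z)\subseteq B(x,3r)$, which has mass at most $D^2p$. So $\lambda^*(z)\ge Q(B)/p$. ∎

*Proof of Theorem 3.* **(a)** Let $Q$ be the query measure. Put $b:=c\kappa/\ln(2n/\kappa)$, with $c$ an absolute constant small enough that $b\le1$ and $b(1+\ln(n/b))\le\kappa/800$.

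Suppose $Q(B)\Gamma(B)^2<\kappa^2b$ for all balls around $x$. Let
$$H(z):=\min\Big\{1,\sqrt{b/Q(B_x(z))}\Big\},$$
with value $1$ when the denominator vanishes. On each ball $B$ around $x$ we have $H\ge\min(1,\Gamma(B)/\kappa)$. The integrand in (2) is therefore either equal to $1$ throughout $B$, or at least $\sigma f+\Gamma(B)$ throughout $B$. So $H$ is a full witness. By (4),
$$\int H^2dQ=\int_0^1Q\{H^2>u\}\,du\le\int_0^1\min(n,b/u)\,du=b(1+\ln(n/b)).$$
By Lemma 6 and (6), such points $x$ have mass at most $3\varepsilon/2$. The measure $Q/(\kappa^2b)$ is thus admissible for $v(3\varepsilon/2)$.

**(b)** Take $Q$ admissible for $v(\varepsilon)$, of mass $q\le v(\varepsilon)+1$, and take $\lambda^*$ from Lemma 8. Suppose a ball $B$ around $x$ has $Q(B)\Gamma(B)^2\ge1$.

If $\mu(B)\ge a$, then $\operatorname{se}_{4\lambda^*}(B)^2\le1/(2Q(B))<\Gamma(B)^2$, so $x\notin\partial(4\lambda^*)$.

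If $\mu(B)<a$, then $Q(Z_x(a))\ge4/9$, because $\Gamma\le3/2$. By (5) and Lemma 7, these points have mass at most $\frac94qDa\le\delta/2$.

Hence $\mu(\partial(4\lambda^*))\le\varepsilon+\delta/2$, and Theorem 1 applies.

**(c)** Let $Q$ be the query measure. Fix $x$, and write $t=|f(x)|$. If $t=0$, the learner abstains at $x$ with probability at least $4/5$. Otherwise, let $B:=B(x,(t/L)^{1/\alpha})$ and
$$f':=f-g^*(x)\,\big(t-L\rho(x,\cdot)^\alpha\big)_+ .$$
This function is Hölder with constant $2L$, and equals $f$ outside $B$. On $B$ it satisfies $|f-f'|\le t$ and $|f'|\le|f|\le\min(1,2t)$. Since $f'(x)=0$, under $f'$ the learner predicts a label at $x$ with probability at most $1/5$.

If $t\le\frac14$, the transcripts under $f$ and $f'$ have divergence at most $\frac43t^2Q(B)$. If $t>\frac14$, their total variation distance is at most $Q(B)\le16t^2Q(B)$. In both cases, $t^2Q(B)\le1/200$ forces abstention under $f$ with probability at least $2/3$. By (6), we have $t>0$ and $t^2Q(B)>1/200$ outside a set of mass $3\varepsilon/2$.

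For such a point, let $B':=B(x,(t/(4L))^{1/\alpha})$. Then $\Gamma(B')\ge t/2$, and $\mu(B)\le C_0\mu(B')$ with $C_0=D^{\lceil2/\alpha\rceil}$. Let $\lambda'$ be $2000C_0$ times the design of Lemma 8. If $\mu(B')\ge a$, then
$$\operatorname{se}_{\lambda'}(B')^2\le\frac{2\mu(B)}{2000C_0\,Q(B)\,\mu(B')}\le\frac{t^2}5<\Gamma(B')^2.$$
If $\mu(B')<a$, then $Q(Z_x(C_0a))>1/200$. By (5) and Lemma 7, these points have mass at most $200nDC_0a\le\delta/2$.

Thus $\mu(\partial(\lambda'))\le\frac32\varepsilon+\frac12\delta$, and Theorem 1 applies. ∎

### B.6 Consistency and Margin

*Proof of Theorem 4.* There are $2K^2$ runs, each with $J=2K+2$ and $\ell=O(K)$. This gives the label count.

Fix $x\in\mathcal X^\sigma_{p,\Delta}$. With probability at least $1-2K^2\delta$, all rounds of all runs are accurate at $x$. Assume this event. Then no vote of radius at most $r(x;p)$ is significant for $-\sigma$.

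Suppose the run $(p,\Delta,\sigma)$ makes a prediction at $x$. Since $x$ has type $\sigma$ in that run, some vote refuted type $-\sigma$. A valid refutation is impossible where the envelope is $-1$. That vote therefore has radius at most $r(x;p)$ and is significant for $\sigma$. Hence $\bar g(x)=\sigma=g^*(x)$.

In this run, a ball of radius at most $r(x;p)$ has gap
$$\max\{\Delta-\sigma f(B),\ \sigma f(B)\}\ge\max\{|f(B)|,\ \Delta/2\}.$$
So $\partial(\lambda^*)\subseteq\partial_{p,\Delta}(\lambda^*)$. Applying Theorem 1 for both signs bounds the expected mass in question by
$$2K^2\delta+\tfrac83\big(\mu(\partial_{p,\Delta}(\lambda^*))+\delta\big)+2\cdot4^{-K},$$
which proves the inequality.

For consistency, fix dyadic $p,\Delta$, and take $\lambda^*\equiv n:=2^K/(320(K+1))$. The ball $B(x,r(x;p))$ has mass at least $p$ and standard error at most $(np)^{-1/2}$. Thus $\partial_{p,\Delta}(\lambda^*)$ is empty for large $K$. The limit superior of the expected excess risk is then at most $\mu(\partial_{p,\Delta}\setminus\{f=0\})$.

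By the differentiation theorem, almost every $x$ with $f(x)\ne0$ has an $r_0>0$ such that $g^*(x)f(B(x,r))\ge|f(x)|/2$ for all balls with $r\le r_0$. Such a point leaves $\partial_{p,\Delta}$ once $p\le\mu(B(x,r_0))$ and $\Delta\le|f(x)|/2$. Let $p,\Delta\to0$. ∎

*Proof of Corollary 2.* We may assume $L\ge1$. Use the envelope $\varphi_\pm(x,r)=-\min\{1,L\mu(B^o(x,r))^\alpha\}$, under which every $x$ has type $g^*(x)$.

Fix a dyadic $t_0<1$. For dyadic $t\in[t_0,1]$, put $p_t:=(t/(4L))^{1/\alpha}$, and let
$$\lambda^*:=\sum_t\frac{5}{t^2p_t}\,\mathbf 1\{|f|\le3t\}.$$
Its mass is $O(t_0^{\beta-2-1/\alpha})$, since the exponent is negative.

Suppose $t\le|f(x)|<2t$, and let $B=B(x,r(x;p_t))$. This ball has mass at least $p_t$, and the corresponding open ball has mass at most $p_t$. So $|f-f(x)|\le t/4$ on $B$. It follows that $\Gamma(B)\ge t/2$ and $\operatorname{se}_{\lambda^*}(B)^2\le t^2/5$. With $a=p_{t_0}$, we obtain $\partial(\lambda^*)\subseteq\{|f|<t_0\}$.

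Apply Theorem 1 with $\kappa=1$, $\delta=t_0^\beta$ and $R=\lceil\log_4(1/\delta)\rceil$. It gives expected disagreement $O(t_0^\beta)$ from $\tilde O(t_0^{\beta-2-1/\alpha})$ labels. Solving for $t_0$ gives the rate. ∎

### B.7 Lower Bounds on the Overhead

*Proof of Proposition 1.* In both parts $\mu$ is uniform.

**(a)** Take clusters $C_1,\dots,C_K$ with $|C_j|=16^j$, and $16^{K+2}$ further points called leaves. A leaf is at distance $1+j/(K+1)$ from each point of $C_j$. All other distinct pairs are at distance $2$. This is a metric, $K=\Theta(\log N)$, and the clusters have total mass at most $1/240$. Let $\varphi_\pm\equiv0$ and $f_j:=\frac12\mathbf 1_{C_j}$.

For each leaf $x$, the set $\{x\}\cup C_1\cup\dots\cup C_j$ is a ball. If $x$ has type $-$ under some $f$, the sum of $f$ over this ball is nonpositive, so the average of $f$ on $C_j$ is at most $1/15$.

Consider the learner that queries a large constant number of random points of $C_j$. It predicts $+1$ on the leaves if the average label exceeds $1/4$, and abstains in all other cases. By Hoeffding's inequality, it is sound and has abstention rate at most $1/50$ on $f_j$.

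Now suppose one sound learner uses at most $n$ expected queries on every $f_j$. Under $f\equiv0$, every point has both types, so it receives a label with probability at most $1/5$. Also under $f\equiv0$, some cluster $C_j$ is visited in the first $4n$ queries with probability at most $4n/K$.

Couple the runs on $0$ and $f_j$ until that cluster is visited. The run on $f_j$ exceeds $4n$ queries with probability at most $1/4$. So under $f_j$, each point receives a label with probability at most $\frac15+\frac14+\frac{4n}K$. An abstention rate of at most $1/2$ requires $n\ge K/80$.

**(b)** Take $N=\lceil100/\Delta^2\rceil$ points at mutual distance $1$. Let $\varphi_\pm=-1$ for $r<1$, and $\varphi_\pm=\Delta$ for $r\ge1$. Type $\sigma$ then means $\sigma f(\mathcal X)\ge\Delta$. The family consists of all $\{-1,+1\}$-valued $f$ with $|f(\mathcal X)|\le\Delta/2$.

A learner tailored to $f$ queries $\lceil10/\Delta\rceil$ random points. It predicts $+1$ everywhere if all labels agree with $f$, and otherwise abstains. On $f$ it never abstains. If $f'(\mathcal X)\le-\Delta$, then under $f'$ each label disagrees with $f$ with probability at least $\Delta/4$. Since $e^{-5/2}<1/10$, the learner is sound.

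Suppose one sound learner has abstention rate at most $1/2$, and at most $n$ expected queries, on the whole family. Under $P_b$, draw the values of $f$ as independent signs with mean $b$, and draw a uniform test point. By Hoeffding's inequality, $|f(\mathcal X)-b|\le\Delta/2$ with probability at least $0.99$.

Under $P_0$, the learner halts within $10n$ queries and labels the test point with probability at least $0.5-0.1-0.01=0.39$. For some $\sigma$, it does so with label $\sigma$ with probability at least $0.195$. Under $P_{-2\sigma\Delta}$, soundness bounds the probability of that event by $0.11$.

Each new point queried contributes $O(\Delta^2)$ to the divergence between these two experiments, and repeated queries contribute nothing. The total variation distance is at least $0.085$, so $n=\Omega(\Delta^{-2})$. ∎
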